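# Weak Convergence of Nearest Neighbour Empirical Processes for Strong Mixing Sequences with Bounded Joint Densities: the Critical Exponent in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Summary.** Join two of the first $n$ terms of a stationary sequence in the unit cube of $\mathbb R^p$ when their distance is at most $tn^{-1/p}$. We study local statistics of this graph as processes in $t$, the main example being the empirical distribution of nearest neighbour distances. Joint densities of each order are assumed bounded, uniformly in the times. If $\alpha(n)=O(n^{-a})$ with $a>\max(1,(p+1)/4)$, the statistic, centred as for an independent sample and divided by $n^{1/2}$, converges weakly on bounded intervals to a Gaussian process. For the uniform marginal law, the limit is that of an independent sample. The convergence can fail for every $a<\max(1,(p+1)/4)$.

## 1. Introduction

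Let $\{X_i,\ -\infty<i<\infty\}$ be a strictly stationary sequence in $E^p=[0,1]^p$ with marginal law $\mu$, and write $\mathscr M_k^l=\sigma(X_i,\ k\le i\le l)$. The coefficients of strong mixing and of absolute regularity are
$$\alpha(n)=\sup_{A,B}|P(A\cap B)-P(A)P(B)|,\qquad \beta(n)=E\sup_B|P(B\mid\mathscr M_{-\infty}^0)-P(B)|,\tag{1}$$
where $A\in\mathscr M_{-\infty}^0$ and $B\in\mathscr M_n^\infty$. Thus $\alpha(n)\le\beta(n)$. We assume that there are constants $K_m$ such that
$$(X_{i_1},\dots,X_{i_m})\ \text{has a density bounded by } K_m\ \text{whenever } i_1<\dots<i_m.\tag{2}$$
This holds, for instance, if $X_1$ has a uniformly bounded conditional density given the past. We denote by $f$ the density of $\mu$, and by $\{X_i'\}$ an independent sequence with law $\mu$, independent of $\{X_i\}$.

For a finite configuration $\mathcal Z$ in $\mathbb R^p$, with repetitions allowed, let $\mathcal G_t(\mathcal Z)$ be the graph joining points at Euclidean distance at most $t$. Let $\varphi$ be an isomorphism invariant function of rooted graphs. We require that it depend only on the ball of some fixed graph radius $d\ge1$ about the root, and that it be bounded in absolute value by a polynomial in the number of vertices of that ball. Put
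$$H_t(\mathcal Z)=\sum_{z\in\mathcal Z}\varphi(\mathcal G_t(\mathcal Z),z),\qquad \Phi_t(\mathcal Z)=H_t(n^{1/p}\mathcal Z),\tag{3}$$
and, for a fixed $T>0$,
$$Y_n(t)=n^{-1/2}\{\Phi_t(X_1,\dots,X_n)-E\Phi_t(X_1',\dots,X_n')\},\qquad 0\le t\le T.\tag{4}$$
When $\varphi$ is the indicator that the root is isolated, $\Phi_t$ counts the observations whose nearest neighbour is farther than $tn^{-1/p}$. We then call $Y_n$ the *nearest neighbour empirical process*. Other choices give the $k$th nearest neighbour distances, the number of close pairs, subgraph counts, and the number of components of a given size.

Let $W_n$ be the ordinary empirical process, indexed by lower orthants. Yoshihara [21] proved that $W_n$ converges weakly to a Gaussian process $W$ if $\alpha(n)=O(n^{-a})$, with $a>5/2$ for $p=1$ and $a>3p/2$ for $p\ge2$. Rio [16, Chapter 7] showed that $a>1$ suffices in every dimension, and Bücher [5] obtained the sequential version. So for $W_n$ the exponent need not grow with $p$. However, the law of $W$ involves the laws of all the pairs $(X_0,X_k)$, and tests of fit based on $W_n$ cannot in general use the critical values of the independent case.

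For independent observations, the nearest neighbour process was introduced for testing fit by Bickel and Breiman [2], as a multivariate counterpart of spacings [15]. General graph statistics are treated in [13, 14]. The extensions to dependent point processes in [3, 6] assume decay of dependence in space, not in time. Arlotto and Steele [1] showed that laws of large numbers for geometric functionals can fail for stationary ergodic sequences. Quadratic statistics with shrinking kernels have been treated under absolute regularity [8, 19], where Yoshihara's decoupling lemma [22] is available. We know of no weak convergence theorem for the nearest neighbour process under a polynomial rate of either type in (1).

Here we prove such a theorem under (2), for all the statistics (3), and we find the critical exponent. Under strong mixing it is
$$a_p=\max\{1,(p+1)/4\}.$$
Thus an exponent growing linearly with the dimension, as in [21], is necessary for $Y_n$. Under absolute regularity the critical exponent is $1$ for all $p$. When $\mu$ is uniform, the serial dependence disappears from the limit, as it does for kernel estimators at a point [17].

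## 2. Weak Convergence of Nearest Neighbour Empirical Processes

Write $D_xG(\mathcal Z)=G(\mathcal Z+x)-G(\mathcal Z)$. Since $\varphi$ is local, $D_0H_t$ and $D_0D_zH_t$ are defined on locally finite configurations. For $x\in E^p$ and $0\le v\le1$, let $\Pi,\Pi'$ be independent Poisson processes on $\mathbb R^p$ with constant intensities $vf(x)$ and $(1-v)f(x)$. Define
$$g_t(x)=ED_0H_t(\Pi+\Pi'),\qquad \kappa_t(x,v,z)=E\{D_0D_zH_t(\Pi+\Pi')\mid\Pi\},\tag{5}$$
$$\tau(s,t)=\int_0^1(1-v)\int_{E^p}f(x)^2\int_{\mathbb R^p}E\{\kappa_s(x,v,z)\kappa_t(x,v,z)\}\,dz\,dx\,dv.\tag{6}$$
These quantities depend only on $\mu$ and $\varphi$.

**Theorem 1.** *Assume (2) and one of the following conditions:*

(i) $\alpha(n)=O(n^{-a})$ *for some* $a>a_p$;

(ii) $\beta(n)=O(n^{-a})$ *for some* $a>1$.

*Then $Y_n$ converges in law in $D[0,T]$ to a continuous centred Gaussian process $Y$ with*
$$EY(s)Y(t)=\tau(s,t)+\sum_{k=-\infty}^{\infty}\operatorname{Cov}(g_s(X_0),g_t(X_k)).\tag{7}$$

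**Corollary.** *Under the conditions of Theorem 1, suppose that $\mu$ is uniform on $E^p$. Then $Y$ has the same law as for independent uniform observations. Moreover, $(W_n,Y_n)$ converges in law to $(W,Y)$, with $W$ and $Y$ independent.*

Neither exponent in Theorem 1 can be lowered.

**Theorem 2.** *Let $p\ge1$ and $0<a<a_p$. There are a strictly stationary sequence satisfying (2) and $\alpha(n)=O(n^{-a})$, and a number $t\in(0,T]$, such that the nearest neighbour empirical process $Y_n(t)$ is not bounded in probability. If $a<(p+1)/4$, there is such a sequence with $\mu$ uniform. If $a<1$, there is one with $\beta(n)=O(n^{-a})$.*

Theorem 2 refers to the centring in (4), which is the one available in a test of fit. We do not decide the case $a=a_p$.

The number $(p+1)/4$ comes from the curvature of the sphere. About $n\eta$ pairs of observations have distance within $\eta n^{-1/p}$ of $tn^{-1/p}$. A positive fraction of them can be moved across this threshold at a cost of only $\eta^{(p+1)/2}$ in $\alpha(n)$. The effect on $Y_n$ becomes visible at $\eta=n^{-1/2}$.

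## 3. Proofs

The non-linear part of the statistic is a double sum which, under independence, is a martingale in its last index and a reversed martingale in its first. Martingales in the last index are classical for quadratic statistics [9]. To reach $a_p$ we use both directions, enlarging the time blocks of the two indices alternately.

The letter $K$ stands for constants independent of $n$, and $\varepsilon>0$ is arbitrarily small. We write $\xi\prec b$ if $\|\xi\|_q\le K_{q,\varepsilon}n^\varepsilon b$ for all $q<\infty$ and $\varepsilon>0$. This relation is preserved by products, by conditional expectations, and by maxima of at most $n^K$ variables for which it holds uniformly. We write $E'$ for integration over $\{X_i'\}$ alone, and $\mu\psi=\int\psi\,d\mu$.

We use three known results.

(A) If $U,V$ take values in a Hilbert space and are measurable with respect to $\mathscr M_{-\infty}^0$ and $\mathscr M_L^\infty$, then for $q>2$ [7, Lemma 2.2]
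$$|E\langle U,V\rangle-\langle EU,EV\rangle|\le15\,\alpha(L)^{1-2/q}\|U\|_q\|V\|_q.\tag{8}$$
Since $a>1$ in Theorem 1, there is therefore a $q_0<\infty$ such that, for every finite set $B$ and bounded function $g$,
$$\operatorname{Var}\sum_{i\in B}g(X_i)\le K\,\#B\,\|g\|^2_{L^{q_0}(\mu)}.\tag{9}$$

(B) Let $x_b=(x_b(t))_t$ be martingale differences, where $t$ runs over a finite set and $x_b(t)$ lies in a Euclidean space. For $2\le q<\infty$,
$$E\Big\|\Big(\Big|\sum_bx_b(t)\Big|\Big)_t\Big\|_{\ell^q}\le K_q\,E\Big\|\Big(\Big(\sum_b|x_b(t)|^2\Big)^{1/2}\Big)_t\Big\|_{\ell^q}.\tag{10}$$
This is the Burkholder–Davis–Gundy inequality in the UMD space $\ell^q(\ell^2)$ [20]. For an adapted sequence, it follows that (10) holds with $K_q\sum_bE\|E(x_b\mid\mathscr F_{b-1})\|$ added on the right, the norm being that of $\ell^q(\ell^2)$.

(C) If a martingale difference array satisfies $E\max_b|m_b|\to0$ and $\sum m_b^2\to\sigma^2$ in probability, then $\sum m_b$ converges in law to $N(0,\sigma^2)$. This is McLeish's theorem [11]; his proof needs only uniform integrability of the maximum in place of its $L^2$ bound.

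### Counting and decomposition

Put $h=n^{-1/p}$, and write $x\approx y$ if $|x-y|\le2d(T+\sqrt p)h$. The $2n$ variables $X_i,X_i'$, $1\le i\le n$, are called *sites*; both $X_i$ and $X_i'$ have *time* $i$. Let $N=2+\max_x\#\{\text{sites}\approx x\}$.

**Lemma 1.** *We have $N\prec1$. Consider a family of events, each stating that a tuple of at most five distinct sites belongs to a Borel set of tuples of diameter at most $Kh$. Suppose there are at most $K$ events for each tuple, and let $\lambda$ be the sum of the Lebesgue measures of the sets. Then the number of events which occur is $\prec1+\lambda$.*

*Proof.* The sites have bounded joint densities. So the number of sites in a ball of radius $Kh$ has bounded factorial moments. Covering the cube by $Kn$ balls gives $EN^q\le K_qn$ for every $q$, whence $N\prec1$.

Divide space into cubes of side $h$, and charge each occurring event to the cube of its first site. A cube is charged at most $KN^5$ times. Colour the cubes with boundedly many colours, so that events charged to different cubes of one colour must involve disjoint sets of sites. For one colour, (2) bounds the $w$th factorial moment of the number of charged cubes by $K_w\lambda^w$. ∎

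A functional $G$ has *weight* $\theta\le1$ if there is a symmetric Borel set of *critical pairs* in $E^p\times E^p$, with sections of measure at most $K\theta/n$, such that:

- $D_xD_yG(\mathcal Z)$ depends only on $x$, $y$ and the points of $\mathcal Z$ which are $\approx x$, and is bounded in absolute value by a fixed polynomial in their number;
- it vanishes unless $x\approx y$ and two points of $\mathcal Z+x+y$ which are $\approx x$ form a critical pair.

If $\eta\le1$ and $\eta h$ is a power of 2, we say that $G$ has *mesh* $\eta$ when it depends on the points only through their dyadic cubes of side $\eta h$.

Define $\Phi_t^\eta$ by moving the points to the centres of these cubes and replacing $t$ by $\eta\lfloor t/\eta\rfloor$. Both $\Phi_t$ and $\Phi_t^\eta$ have weight 1. Their graphs differ only at pairs whose distance is within $K\eta h$ of $th$. Hence $\Phi_t-\Phi_t^\eta$ and $\Phi_t^\eta-\Phi_t^{2\eta}$ have weight $\eta$, with critical pairs depending on $t$ only through $\lfloor t/\eta\rfloor$.

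For $M\subset\{1,\dots,n\}$, let $G_M$ be the $E'$-expectation of $G$ at the sample consisting of $X_l$ for $l\in M$ and $X_l'$ for $l\notin M$. For $i,j\notin M$ put
$$\zeta_{ij}(M)=G_{M+i+j}-G_{M+i}-G_{M+j}+G_M=E'\sum_{z,z'}\pm D_zD_{z'}G(\mathcal Z).\tag{11}$$
Here $z,z'$ run over the sites of times $i,j$, and $\mathcal Z$ is the same mixed sample with the times $i,j$ removed. Telescoping first in $j$ and then in $i$ gives
$$Q(G):=G(X_1,\dots,X_n)-G_\emptyset-\sum_j(G_{\{j\}}-G_\emptyset)=\sum_{i<j}\zeta_{ij}(\{i+1,\dots,j-1\}).\tag{12}$$

Fix a large integer $r$, and put $\delta=1/r$ and $R=\lceil n^\delta\rceil$. Let $\eta_0$ be the largest mesh not exceeding $n^{-\delta/(4p)}$, and $\eta_1$ the smallest mesh not less than $n^{-1/2-\delta/2}$. We use two kinds of pairs $(\eta,\theta)$ of mesh and weight, both called *admissible*:

- the *coarse* pair $(\eta_0,1)$;
- the *fine* pairs $(\eta,\eta)$ with $\eta_1\le\eta<\eta_0$.

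Given such a pair, let $k_0$ be the largest integer with $R^{k_0}\le n^{1/2-\delta}/\theta$. Then $1\le k_0<r$ and $R^{k_0-1}\ge n^{1/2-3\delta}/(4\theta)$. In case (i) we choose $r$ so large that
$$nR^{-a(k_0-1)}(R\theta\eta^{-p})^{1/2}\le Kn^{1/2-4\delta}\tag{13}$$
for all admissible pairs. Indeed, for $\theta=\eta=n^{-y}$ the left side is at most $Kn^{1/2+e(y)+K\delta}$, where
$$e(y)=(1-a)/2+y\{(p-1)/2-a\}.$$
This affine function is negative at $y=0$, and $e(1/2)=(p+1)/4-a<0$. The coarse pair requires only $e(0)<0$, and in case (ii) we ask for (13) only for that pair. In both cases we may also assume that, for the coarse pair,
$$R^2\eta_0^{-p}R^{(1-a)(k_0-1)}\le Kn^{-\delta}.\tag{14}$$

The *windows of level $k$* are the nonempty sets $((b-1)R^k,bR^k]\cap\{1,\dots,n\}$. For $i<j$, put $\zeta_{ij}^k=0$ if the windows of $i$ and $j$ are equal or adjacent. Otherwise put $\zeta_{ij}^k=\zeta_{ij}(M)$, where $M$ is the union of the windows lying between these two and adjacent to neither. Let
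$$\Delta_{ij}^k=\zeta_{ij}^k-\zeta_{ij}^{k+1},\qquad k_0\le k<r.$$
Since $\zeta^r=0$, we have $\Delta^{r-1}=\zeta^{r-1}$.

Given $k$ and sets $A,B$ of times, let $S(u,v)$ be the following matrix. Its rows $I$ and columns $J$ are the windows of levels $u$ and $v$, and its entries are
$$\sum_{i\in I\cap A,\ j\in J\cap B,\ i<j}\Delta_{ij}^k.$$
We denote the Euclidean norm of its entries by $|S(u,v)|$. The matrix $S(r,r)$ is a single number, the whole sum.

**Lemma 2.** *Let $G$ have admissible mesh $\eta$ and weight $\theta$.*

(a) $Q(G)-\sum_{k=k_0}^{r-1}\sum_{i<j}\Delta_{ij}^k\prec n^{1/2-\delta}$.

(b) $|S(k_0,k_0)|^2\prec\theta\nu+n^{1-2\delta}$, *where* $\nu=\min(\#A,\#B,R^{k+1})$.

(c) *Let $k_0\le u\le r$ and $k_0\le v\le k$. The column $J$ of $S(u,v)$ has entries $\sum_{j\in J\cap B}(\psi_I(X_j)-\mu\psi_I)$. The random functions $\psi_I$ are constant on the dyadic cubes, and are determined by observations more than $R^k$ steps before $J$. The functions $\psi=\sum c_I\psi_I$ satisfy, simultaneously for all $\sum c_I^2\le1$,*
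$$\sup|\psi|\prec1,\qquad\int\psi^2\,dy\prec\theta R^{\min(u,k+1)}/n.\tag{15}$$
*The same holds for rows, with time reversed.*

*Proof.* Call a site $z$ *marked* if two sites $\approx z$ form a critical pair. By (11),
$$|\zeta_{ij}(M)|\le KE'(N^Ke_{ij}),\tag{16}$$
where $e_{ij}$ counts the pairs of sites $z\approx z'$, of times $i,j$, with $z$ marked.

Call a site $z$ of time $i\ne j$ *$(j,L)$-special* if $|i-j|\le2L$, or if some site $\approx z$ has a time $l\notin\{i,j\}$ within $2L$ of $i$ or $j$. When both $\zeta^k_{ij}$ and $\zeta^{k+1}_{ij}$ are given by (11), their mixed samples differ only at times within $2R^{k+1}$ of $i$ or $j$. Otherwise $j-i\le 2R^{k+1}$. So (16) holds for $\Delta_{ij}^k$ with only $(j,R^{k+1})$-special sites $z$ counted. Similarly, it holds for the difference between a term of (12) and $\zeta^{k_0}_{ij}$, with only $(j,R^{k_0})$-special sites counted.

Apply Lemma 1. In computing $\lambda$, every site after the first contributes a factor $K/n$ to the measure. The critical pair contributes a further factor $K\theta$, whether or not its members are already in the tuple. Thus for any sets $I,J$ of times,
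$$\sum_{i\in I,\,j\in J}e_{ij}\prec1+\theta\,\#I\,\#J/n.\tag{17}$$
If only $(j,L)$-special sites are counted, the sum over all $i,j$ is $\prec1+\theta L$. This proves (a). The largest absolute entry of $S(k_0,k_0)$ is $\prec1+n^{-2\delta}/\theta$, and the sum of the absolute entries is $\prec1+\theta\nu$. Multiplying gives (b).

For (c), fix $j\in J$. By (11), $\zeta_{ij}(M)=\chi(X_j)-\mu\chi$, where
$$\chi(y)=E'\{D_{X_i}D_yG(\mathcal Z)-D_{X_i'}D_yG(\mathcal Z)\}.$$
This function is determined by $X_i$ and $(X_l)_{l\in M}$, and is the same for every $j\in J$. Taking differences between the levels $k$ and $k+1$, and summing over $i\in I\cap A$, defines $\psi_I$.

Let $e_z(y)$ be the indicator that $y\approx z$ and that either $z$ is marked or $y$ forms a critical pair with a site $\approx z$. Let $Z_I$ be the set of $(j,R^{k+1})$-special sites with times in $I$. Then
$$|\psi_I(y)|\le KE'\Big(N^K\sum_{z\in Z_I}e_z(y)\Big).$$
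Moreover $\sum_ze_z(y)\le N$ and $\int e_z\,dy\le KN(\theta+1_{\{z\text{ marked}\}})/n$. By Lemma 1, the set $Z_I$ has $\prec R^{\min(u,k+1)}$ elements, of which $\prec\theta R^{\min(u,k+1)}$ are marked. The inequalities of Jensen and Cauchy–Schwarz now give (15). ∎

### A maximal inequality

**Lemma 3.** *Let $(\eta,\theta)$ be admissible and $k_0\le v<r$. Let $B$ be a subset of a window of level $v$, and let $\mathscr F=\mathscr M_{-\infty}^l$ with $l\le\min B-R^{v-1}$. Suppose that $\psi$ is an $\mathscr F$-measurable function, constant on the dyadic cubes, with $\sup|\psi|\prec1$ and $\int\psi^2\prec\theta R^{v+1}/n$. Then $\xi=\sum_{j\in B}(\psi(X_j)-\mu\psi)$ satisfies*
$$E|E(\xi\mid\mathscr F)|\le K(R^v/n)\,n^{1/2-3\delta}.\tag{18}$$
*If the pair is coarse and also $\int\psi^2\prec1/R$, then $E\xi^2=o(R^v)$, uniformly. Both statements hold with time reversed.*

*Proof.* After multiplying $\psi$ by the sign of $E(\xi\mid\mathscr F)$, it suffices for (18) to bound $E\xi$. Let $V$ be the vector counting the $X_j$, $j\in B$, in each of the $n\eta^{-p}$ cubes. Regarding $\psi$ as a vector too, we have
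$$\xi=\langle\psi,V-EV\rangle,\qquad |V|^2\le NR^v,\qquad|\psi|^2\prec\theta R^{v+1}\eta^{-p}.$$
By (8) with large $q$,
$$|E\xi|\le Kn^\varepsilon R^vR^{-a(v-1)}(R\theta\eta^{-p})^{1/2}.$$
In case (i), (13) gives (18). In case (ii), the definition of $\beta$ and Hölder's inequality give $|E\xi|\le Kn^\varepsilon R^vR^{-a(v-1)}$. This suffices by (13) for the coarse pair, whose $k_0$ is the smallest.

For the second statement, apply (8) to $\psi\otimes\psi$ and $(V-EV)\otimes(V-EV)$, and use (9):
$$E\xi^2\le KR^vE\|\psi\|^2_{L^{q_0}(\mu)}+Kn^\varepsilon R^{-a(v-1)}R^{2v+1}\eta_0^{-p}.$$
The first term is at most $Kn^\varepsilon R^{v-2/q_0}$. The second is $o(R^v)$ by (14). ∎

**Lemma 4.** *Consider $m\le n$ triples $(G_t,A_t,B_t)$, with a common admissible mesh and weight and at most $R$ different pairs $(A_t,B_t)$. For $k_0\le k<r$ and $q\ge2$, the corresponding matrices satisfy*
$$E\|(S_t(r,r))_t\|_{\ell^q}\le K_qE\|(|S_t(k_0,k_0)|)_t\|_{\ell^q}+K_qm^{1/q}n^{1/2-2\delta}.\tag{19}$$
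*If $\nu$ is the largest of the numbers in Lemma 2(b), then*
$$E\max_t|S_t(r,r)|\le Kn^\varepsilon\{(\theta\nu)^{1/2}+n^{1/2-\delta}\}.\tag{20}$$

*Proof.* Follow the path
$$(k_0,k_0),\ (k_0,k_0+1),\ (k_0+1,k_0+1),\ \dots,\ (k,k),\ (k,r),\ (r,r).$$
It has at most $2r$ steps. Each step adds up groups of columns, or of rows, of some level $v\le k$. The level $u$ of the other index always satisfies $\min(u,k+1)\le v+1$.

Consider a step which adds up columns $x_J(t)$. The new matrix is $\sum_Jx_J(t)\otimes e_J$, where $e_J$ is the unit vector indexed by the group containing $J$. Treat the odd and the even windows separately, and let $\mathscr F_J$ be generated by the observations up to the end of the second window before $J$. By (B), the expected $\ell^q$ norm of the new matrices is at most $K_q$ times that of the old ones, plus
$$K_qm^{1/q}\sum_JE\max_t|E(x_J(t)\mid\mathscr F_J)|.$$

Restrict $t$ to the triples with a given pair $(A,B)$. The maximum then equals $E(\langle c,x_J(t^*)\rangle\mid\mathscr F_J)$ for an $\mathscr F_J$-measurable index $t^*$ and unit vector $c$. By Lemma 2(c), Lemma 3 applies to $\langle c,x_J(t^*)\rangle$. Summing (18) over $J$ and over the pairs $(A,B)$ gives $Kn^{1/2-2\delta}$.

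Steps which add up rows are treated in the same way, with time reversed. This proves (19). Taking $q$ large and using Lemma 2(b) gives (20). ∎

### The Gaussian limit

In the next two lemmas $G$ has coarse mesh and weight, and $k=r-1$. Put $\kappa_M(x,y)=E'D_xD_yG(\mathcal Z)$, with $\mathcal Z$ as in (11). Define
$$\Psi(X_1,\dots,X_n)=\sum\kappa_M(X_i,X_j)^2,\qquad v_n(G)=E\Psi(X_1',\dots,X_n').$$
The sum is over $i<j$ in distinct non-adjacent windows of level $r-1$, and $M$ is the set used in $\zeta_{ij}^{r-1}$.

**Lemma 5.** *If $A=B=\{1,\dots,n\}$, then*
$$E\big||S(k_0,k_0)|^2-v_n(G)\big|\le Kn^{1-\delta/3}.$$

*Proof.* We have $|\kappa_M(x,y)|\le KN^K1_{\{x\approx y\}}$ and $|\zeta_{ij}(M)-\kappa_M(X_i,X_j)|\le KN^K/n$. Expand the squares in $|S(k_0,k_0)|^2$. By (2) and truncation of $N$, a product belonging to two different pairs $(i,j)$ has absolute expectation at most $Kn^{\varepsilon-2}$. There are at most $n^2R^{2k_0}$ such products. The diagonal terms add up to $\Psi$ with an error $\prec1$. Hence $E\big||S(k_0,k_0)|^2-\Psi\big|\le Kn^{1-2\delta+\varepsilon}$.

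Next, write $\Psi-v_n(G)$ as
$$\sum_jE'\{\Psi(X_1,\dots,X_j,X_{j+1}',\dots,X_n')-\Psi(X_1,\dots,X_{j-1},X_j',\dots,X_n')\}.$$
Moving one point changes $\Psi$ by at most $KN^K$. Since the summands of $\Psi$ are local, the mixed difference for replacements at two times vanishes unless two sites of these times are within distance $Kh$.

In the $j$th term, replace $X_l$ by $X_l'$ for all $l<j$ lying in the level $r-1$ window $J$ of $j$ or in the preceding window. By Lemma 1 the total error is $\prec R^{r-1}$. As $\Psi$ is symmetric within each window, the $j$th term becomes $\psi_J(X_j)$. Here $\mu\psi_J=0$, $\sup|\psi_J|\prec1$, and $\psi_J$ is constant on the dyadic cubes and determined by observations more than $R^{r-1}$ steps before $J$. Applying (B) and (18) to the odd and the even windows gives
$$E\Big|\sum_J\sum_{j\in J}\psi_J(X_j)\Big|\le Kn^\varepsilon R^{1/2}R^{r-1}+Kn^{1/2}\le Kn^{1-\delta/3}.\qquad∎$$

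**Lemma 6.** *Suppose $v_n(G)/n\to\tau$. Let $g$ be a fixed bounded function with $\mu g=0$, and put $\sigma^2=\sum_{l\in\mathbb Z}Eg(X_0)g(X_l)$. Then*
$$n^{-1/2}\Big\{\sum_{i<j}\zeta_{ij}^{r-1}+\sum_jg(X_j)\Big\}\longrightarrow N(0,\tau+\sigma^2)\quad\text{in law}.$$

*Proof.* We use a Cantor-like set of times, as in [12]. For $k_0\le v<r$, delete the first $R^{v-1}$ times of every window of level $v$. Let $A=B$ be the remaining set. At most $rR^{r-1}$ times are deleted. By (20) and (9), restricting both sums to $A$ changes them by $o_P(n^{1/2})$. By Lemmas 2(b) and 5, the restricted matrix satisfies $|S(k_0,k_0)|^2/n\to\tau$ in probability.

We show that this limit is preserved along the path
$$(k_0,k_0),\ (k_0,k_0+1),\ (k_0+1,k_0+1),\ \dots,\ (r-1,r-1),\ (r,r-1).$$
Consider a step which adds up columns $x_J$ of level $v$; rows are treated with time reversed. The other level is at most $\min(v+1,r-1)$, and the remaining times of different windows are at least $R^{v-1}$ apart. So both parts of Lemma 3 apply to $\langle c,x_J\rangle$ for every predictable vector $c$ with $|c|\le1$. Fix $\lambda>0$, and let $P_J$ be predictable vectors with $|P_J|\le\lambda n^{1/2}$. Using (18) for the conditional means and Doob's inequality for the martingale part, we obtain
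$$\max_J\Big|\sum_{J'\le J}\langle P_{J'},x_{J'}\rangle\Big|=o_P(n).\tag{21}$$

Now let $P_J$ be the sum of the columns preceding $J$ in its group. The step changes the squared norm of the matrix by $2\sum_J\langle P_J,x_J\rangle$. Apply (21) to $P_J1_{\{|P_J|\le\lambda n^{1/2}\}}$. If $\sum|x_J|^2\le\lambda^2n/2$ and the maximum in (21) is at most $\lambda^2n/8$, then expansion of $|P_J|^2$ shows inductively that the truncation is never active. For large $\lambda$ this event has probability tending to one. So the change is $o_P(n)$.

The entries $d_J$ of $S(r,r-1)$ therefore satisfy $\sum d_J^2/n\to\tau$ in probability. Applying (20) with the sets $J\cap A$ in place of $B_t$ gives $E\max|d_J|=o(n^{1/2})$.

For the same windows put $s_J=\sum_{j\in J\cap A}g(X_j)$. The squares of the normalized sums of $g$ over complete windows are uniformly integrable, by the central limit theorem [10, Theorem 18.5.4] and convergence of the variances. Truncation and the mixing condition give their law of large numbers. By (9), the deleted times and a possible incomplete window are negligible. Thus $\sum s_J^2/n\to\sigma^2$ in probability, and $E\max|s_J|=o(n^{1/2})$.

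For the cross term, write $\sum_Js_Jd_J=\sum_I\langle P_I,x_I\rangle$. Here $x_I$ is a row of $S(r-1,r-1)$, and $P_I=(s_J1_{\{J>I\}})_J$. These vectors are predictable in reversed time, and $\max|P_I|=O_P(n^{1/2})$. By truncation and (21), the cross term is $o_P(n)$.

Finally, consider the conditional means of $d_J+s_J$ given the observations before $J$. The sum of their absolute values has expectation $o(n^{1/2})$, by (18) and because $n\alpha(R^{r-2})=o(n^{1/2})$. Subtract these means and apply (C). ∎

*Proof of Theorem 1.* Decompose
$$\Phi_t=\Phi_t^{\eta_0}+\sum_{\eta_1\le\eta<\eta_0}(\Phi_t^\eta-\Phi_t^{2\eta})+(\Phi_t-\Phi_t^{\eta_1}).$$
By (16) and (17), $\sup_t|Q(\Phi_t-\Phi_t^{\eta_1})|\prec n\eta_1\le2n^{1/2-\delta/2}$. For each of the $O(\log n)$ fine meshes there are at most $n$ different functionals, and Lemma 2(a) and (20) give
$$E\sup_t|Q(\Phi_t^\eta-\Phi_t^{2\eta})|\le Kn^{1/2+\varepsilon}(\eta_0^{1/2}+n^{-\delta}).$$
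For $\Phi_t^{\eta_0}$, the terms with $k<r-1$ are negligible in the same way, because $\nu\le R^{r-1}$. Hence, uniformly in $t$,
$$Y_n(t)=L_n(t)+Q_n(t)+o_P(1).\tag{22}$$
Here $Q_n(t)$ is $n^{-1/2}\sum\zeta_{ij}^{r-1}$, computed for $\Phi_t^{\eta_0}$, and
$$L_n(t)=n^{-1/2}\sum_j(g_{n,t}(X_j)-\mu g_{n,t}),\qquad g_{n,t}(x)=ED_x\Phi_t(X_2',\dots,X_n').$$

We first prove tightness. The differences $D_x\Phi_s$ and $D_x\Phi_t$ agree unless some pair of points $\approx x$ has distance between $sh$ and $th$. Summing over the possible pairs in the independent sample gives $\sup|g_{n,t}-g_{n,s}|\le K|t-s|$. By (9) and Kolmogorov's criterion, $L_n$ is tight in $C[0,T]$.

The same summation, with Jensen's inequality, shows that $v_n(G)\le Kn\theta$ whenever $G$ has weight $\theta$. Let $\vartheta=2^w\eta_0\le1$, where $w\ge0$ is an integer. There are at most $T/\vartheta$ differences $\Phi^{\eta_0}_{(i+1)\vartheta}-\Phi^{\eta_0}_{i\vartheta}$, and each has $v_n\le Kn\vartheta$. Regard them as coarse functionals. Lemma 5 and (19) with $q=4$ give
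$$E\max_i|Q_n((i+1)\vartheta)-Q_n(i\vartheta)|\le K(\vartheta^{1/4}+n^{-\delta/24}).$$
Summing over the $O(\log n)$ values of $\vartheta$ yields, for small $\rho>0$,
$$\limsup_nE\sup_{|t-s|\le\rho}|Q_n(t)-Q_n(s)|\le K\rho^{1/4}.$$
So $Y_n$ is tight, and its limit laws are carried by continuous functions.

To identify the limit, let $x$ be an interior Lebesgue point of $f$. Take $vn+o(n)$ of the $X_i'$, subtract $x$, and divide by $h$. On bounded sets this configuration converges in total variation to a Poisson process of intensity $vf(x)$, and its counts have bounded moments of every order. Hence $g_{n,t}\to g_t$ boundedly almost everywhere. By (9), we may replace $g_{n,t}$ by $g_t$ in the finite-dimensional distributions.

Let $G=\sum_lc_l\Phi_{t_l}^{\eta_0}$. The function $v_n^{1/2}$ is a seminorm, and $v_n(G-\sum_lc_l\Phi_{t_l})\le Kn\eta_0$. So the rounding can be ignored in finding $\lim v_n(G)/n$. The set $M$ belonging to $(i,j)$ has $j-i+o(n)$ elements. Substitute $X_j'=X_i'+hz$, and use the Poisson limit and dominated convergence. This gives
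$$v_n(G)/n\to\sum_{l,l'}c_lc_{l'}\tau(t_l,t_{l'}).$$
Lemma 6, with $g=\sum c_l(g_{t_l}-\mu g_{t_l})$, and the Cramér–Wold device prove the theorem. ∎

*Proof of the Corollary.* If $f=1$, then $g_t$ is constant and (7) reduces to $\tau$. In Lemma 6, take for $g$ a linear combination of centred indicators of orthants. This gives the joint finite-dimensional limits and their independence. Tightness of $W_n$ for $a>1$ is the result of Rio quoted in Section 1. ∎

### Sharpness

*Proof of Theorem 2 when $a<(p+1)/4$.* As in [1], we insert perturbations at a sparse sequence of scales. We use two facts about independent families of pairs of σ-fields. The coefficient $\alpha$ of their join is at most the sum of the individual coefficients. The maximal correlation of their join is the supremum of the individual ones, by the theorem of Csáki and Fischer. See [4, Section 5].

*Step 1: one scale.* Choose $y<1/2$ with $y(p+1)/2>a$. Given $0<c\le1/2$ and a large integer $b$, put $m=b^p$ and $\eta=m^{-y}$.

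Let $w$ be a positive multiple of the component of $1_{[-1,0]}$ orthogonal in $L^2[-1,1]$ to the polynomials of degree less than $p$. Normalize it so that $|w|\le8^{-p}$, and extend it by zero. Then $\int_{-1}^0w>0$. On $[-1/2,1/2)^p$ define
$$u(z)=c|z|^{1-p}\,w\big((|z|-1/4)/\eta\big).$$
Then $|u|\le c$, and $1+u$ is a probability density.

The Fourier transform of the surface measure of the unit sphere, and each of its derivatives, is $O(|\omega|^{-(p-1)/2})$ [18, Chapter VIII]. Taylor's formula in the radial variable and the vanishing moments of $w$ therefore give
$$\lambda:=\sup_{\omega\in\mathbb Z^p\setminus0}|\hat u(\omega)|\le K\eta\sup_\omega\frac{\min(1,\eta|\omega|)^p}{|\omega|^{(p-1)/2}}\le K\eta^{(p+1)/2}.\tag{23}$$

Let $C_i$ be independent and uniform on $\{0,\dots,b-1\}^p$. Call $(i,j)$ a *link* if $j$ is the first time after $i$ with $C_j=C_i$, and $j\le i+m$. The links divide $\mathbb Z$ into finite *chains*. Given $C$, start each chain with an independent uniform variable $U\in[0,1)^p$. Along a link put $U_j=U_i+\xi_j$ modulo 1, where the $\xi_j$ are independent with density $1+u$. The sequence
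$$Z_i=(C_i+U_i)/b$$
is stationary with uniform marginal law, and its $l$-fold joint densities are at most $(1+c)^l$.

Let $A$ and $B$ be events determined by $Z$ at times $\le0$ and $\ge s$. Given $C$, the chains are independent Markov chains, and a chain needs at least $\lceil s/m\rceil$ links to cross the gap. So $|\operatorname{Cov}(1_A,1_B\mid C)|\le\lambda^{\lceil s/m\rceil}$. Also $P(A\mid C)$ and $P(B\mid C)$ are independent, being functions of $(C_i)_{i\le0}$ and $(C_i)_{i\ge s}$. For large $b$, (23) gives $\lambda\le cm^{-a}$. Hence
$$\alpha_Z(s)\le\lambda^{\lceil s/m\rceil}\le cs^{-a}\qquad(s\ge1).\tag{24}$$

*Step 2: the effect on isolated points.* Let $\{V_i\}$ be a stationary, exponentially strong mixing sequence, independent of $Z$. Suppose that its marginal law is uniform and its $l$-fold joint densities are at most $e^l$. Fix a small $t\le T$ such that $1/(4t)$ is an integer, and an integer $M$ such that $4tM$ is an integer at least 2. Put
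$$\tilde X_i=(\lfloor MV_i\rfloor+Z_i)/M,\qquad n=(4tMb)^p,$$
so that $tn^{-1/p}=1/(4Mb)$. We claim that, if $t$ is small enough in terms of $p$ alone, then for every $L$ and all large $b$ the process (4) for $\tilde X$ satisfies
$$P(\tilde Y_n(t)<-L)\ge2/3.\tag{25}$$

Let $X^\circ,U^\circ,\xi^\circ$ be the same objects with $u=0$. The law of $X^\circ$ does not depend on $b$, and Theorem 1 gives $Y_n^\circ(t)=O_P(1)$.

Couple the two samples on $\{1,\dots,n\}$. Use the same $V$, the same $C$ and the same starting values of the chains, and obtain $\xi_j$ from $\xi_j^\circ$ by monotone radial rearrangement. This map acts only in the shell $\big||z|-1/4\big|\le\eta$. It takes no point out of the ball $|z|\le1/4$. It brings into that ball a set $\Lambda$ of measure $c'\eta$, where $c'>0$ does not depend on $b$.

With probability tending to one, all chains in $\{1,\dots,n\}$ have length at most $\ell=\log^2n$. We work on this event. Each $U_i$ is then within $2\eta\ell$ of $U_i^\circ$ modulo 1.

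Call a link $(i,j)$ *good* if
$$\lfloor MV_i\rfloor=\lfloor MV_j\rfloor,\qquad U_i^\circ\in[2/5,3/5]^p,\qquad \xi_j^\circ\in\Lambda.$$
The number of links has mean at least $(1-e^{-1})(n-m)$ and bounded differences. So it exceeds $n/4$ with probability tending to one. All but $o_P(n)$ links span more than $\ell$ steps, and each time is an end of at most two links. By Chebyshev's inequality and the mixing of $V$, a fraction $M^{-p}+o_P(1)$ of the links meet the first requirement. Given $C$ and $V$, the other two requirements have joint probability $5^{-p}c'\eta$, independently for disjoint links. Thus, with probability tending to one, there are at least
$$m_1=5^{-p-1}M^{-p}c'n\eta$$
good links.

A good link is *spoiled* if a third point of $X^\circ$ lies within $1/(Mb)$ of $X_i^\circ$. The threefold densities of $X^\circ$ are at most $e^3$. So the expected number of spoiled links is at most
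$$Kn^2m(Mb)^{-2p}c'\eta\le K't^pm_1,$$
where $K'$ depends only on $p$. For small $t$, there are therefore at least $m_1/2$ unspoiled good links with probability at least $3/4-o(1)$. The ends of such a link are isolated in $X^\circ$ and joined in $\tilde X$.

A new isolated point can appear only if an edge of $X^\circ$ is lost. For an edge to be lost, the chain of one of its ends must contain a link with $\xi^\circ$ in the shell. In addition, one of the following must occur:

- the value $U^\circ$ at one end is within $2\eta\ell$ of the boundary of the unit cube;
- the edge is not a link, and $Mb$ times its length is within $4\eta\ell$ of $1/4$.

Given $C$ and $V$, the $U_i^\circ$ are independent and uniform. For a specified pair and link, the two requirements thus have joint probability at most $K\eta^2\ell$. The expected number of pairs in equal or adjacent cubes of side $1/(Mb)$ is $O(n)$. Hence $O_P(n\eta^2\ell^2)=o_P(n\eta)$ edges are lost. Since $n\eta/n^{1/2}\to\infty$, (25) follows.

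*Step 3: all scales.* Start from an independent uniform sequence $X^0$. Obtain $X^k$ from $V=X^{k-1}$ by Step 2, with $c=2^{-k}$, $L=k$, a new independent sequence $Z$, and sample size $n_k$. The $l$-fold densities of $X^k$ are at most $\prod_{j\le k}(1+2^{-j})^l\le e^l$. By (24), $X^k$ is exponentially strong mixing, so the construction can continue.

We have $|X_i^k-X_i^{k-1}|\le\sqrt p/M_k$. Let $M_k$ increase so fast that $X^k$ converges uniformly to a sequence $X$, and that the graphs of $X^k$ and $X$ at sample size $n_k$ and parameter $t$ agree with probability at least $5/6$. The density bounds pass to the limit, and $\mu$ is uniform. By (24), $\alpha(s)\le\sum_k2^{-k}s^{-a}$. Finally, $P(Y_{n_k}(t)<-k)\ge1/2$ for every $k$. ∎

*Proof of Theorem 2 when $a<1$.* For $j\ge0$, declare each integer interval of length $2^j$ present with probability $2^{-j(1+a)}$, and give it a fair colour 0 or 1, all independently. Each time takes the colour of the longest present interval containing it, the leftmost in case of a tie. Given the colours, let the $X_i$ be independent, uniform on $\{x_1\le1/2\}$ for colour 0 and on $\{x_1\ge3/4\}$ for colour 1. Then (2) holds.

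Deleting the intervals which contain both $0$ and $n$ makes the observations from time $n$ on independent of the original past. The deletion has an effect with probability $O(n^{-a})$. Hence $\beta(n)=O(n^{-a})$.

Let $S_n$ be the number of ones among the first $n$ colours; then $S_n/n\to1/2$. Given the colours, the number of isolated points has variance $O(n)$, since it has bounded differences. Denote its conditional mean by $e_n(S_n)$. Choose $t$ so that the ball of radius $t$ has volume $v\le1/2$. As $n\to\infty$ and $s/n\to1/2$, the Poisson limit gives
$$e_n(s+1)-e_n(s)\to(1-2v)e^{-2v}-(1-v)e^{-v}<0.$$

Take $2^j$ of order $n^\gamma$, where $1/2<\gamma<1/(1+a)$. With probability tending to one, the first present interval of length $2^j$ starting after time 0 lies in $\{1,\dots,n\}$ and meets no other present interval of at least that length. Reversing its colour preserves the law of the sample, and changes $e_n(S_n)$ by an amount of order $n^\gamma$. As $\gamma>1/2$, the sequence $Y_n(t)$ is not bounded in probability. ∎
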